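# Agents That Share a Policy Can Cancel Each Other's Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent policy gradient (MAPG) methods reduce variance by giving each agent a baseline that depends on its teammates' actions. The optimal baseline (OB) of Kuba et al. minimises each agent's variance separately, but agents that share parameters add their gradients together. In this paper, we ask how much of one agent's noise the baselines of the others can cancel. For $n$ agents sharing a policy in a random game, the variance without a baseline has order $n$. We show that COMA and OB typically raise it to order $n^2$, whereas the best baseline that reads the same critic values, which we give in closed form, keeps it bounded. We then construct the jointly optimal baseline for every game, measuring variance in the Fisher norm. In random games its variance decays exponentially in $n$. At the uniform softmax policy on $K$ actions we compute this variance exactly and find a phase transition: the fraction of OB's variance that no baseline removes is $(1-n/(K(K-1)))_+$, up to $O(K^{-1/2})$.

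## 1 Introduction

Policy gradient methods estimate the gradient of the expected reward from sampled actions, and their efficiency depends on the variance of this estimate. The usual remedy is to subtract a baseline, whose optimal form for a single agent is classical [4, 13].

In multi-agent reinforcement learning, an agent's baseline may also depend on the actions of its teammates, as in COMA [2]. Kuba et al. [6] split an agent's variance into contributions from the state, from the other agents, and from its own action. They observe that its baseline affects only the last contribution, and they derive the OB that minimises it. Wu et al. [14] had obtained the same formula for factorised policies with orthogonal scores.

However, the multi-agent PPO method in which [6] deploys OB trains a shared policy. Its update is a sum of correlated terms, so the baseline of one agent can act on the noise of another. Spooner et al. [11, Appendix A.1] point out this coupling and leave the optimal baselines to future work.

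The closest result is by Zhao et al. [15]. They show that control variates optimised term by term can be arbitrarily suboptimal under sharing, and they give a zero-variance example with two binary decisions. They then optimise vector-valued corrections adapted to an ordering of the decisions, for which the problem separates. Scalar baselines that see all teammates do not separate in this way. To our knowledge, nobody has asked how the variance that they must leave behind depends on the size of the team.

We answer this question with the following contributions.

1. We compute the variance of COMA and OB in random games with a shared policy. It is typically larger, by a factor of order $n$, than with no baseline.
2. For any network, we derive the best baseline for random games among those that read the same critic values as COMA. With a shared policy its variance is bounded in $n$.
3. For a shared policy and every critic, we give an explicit recursion that reaches the joint optimum in the Fisher norm after finitely many steps.
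4. We prove that the optimal variance in random games decays exponentially. At the uniform policy we give its exact value, which has a threshold at $n=K(K-1)$.
5. We solve symmetric games in closed form, and show that some of them retain variance of order $n$.

## 2 Preliminaries & Background

We introduce the estimator in Section 2.1, the setting in Section 2.2, and the existing baselines in Section 2.3.

### 2.1 Multi-Agent Policy Gradients with Shared Parameters

We fix a state and omit it from the notation. Each of $n$ agents independently draws one of $K$ actions from a policy $\pi^i_\theta$ of full support. We write $\mathbf a=(a^1,\dots,a^n)$, and

$$z_i=\nabla_\theta\log\pi^i_\theta(a^i),\qquad t_i=\mathbb E|z_i|^2>0,\qquad S=\sum_i z_i .$$

As in [6], the critic $Q(\mathbf a)$ is exact. A *baseline* is a tuple $b$ of scalar functions $b_i(\mathbf a^{-i})$, and it defines the estimator

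$$g(b)=\sum_{i=1}^n\big(Q(\mathbf a)-b_i(\mathbf a^{-i})\big)z_i .\tag{1}$$

Its mean $\bar g=\mathbb E[QS]$ does not depend on $b$. We study

$$\mathrm{Var}(b)=\mathbb E|g(b)-\bar g|^2,\qquad \mathrm{Var}^*=\min_b\mathrm{Var}(b),$$

and call a minimiser *jointly optimal*.

### 2.2 Shared Policies and Random Games

The policy is *shared* if $\pi^i_\theta=\pi_\theta$ for every $i$, as in the multi-agent PPO objective of [6]. Then $z_i=z(a^i)$ and $t_i=t$. The Fisher matrix $F=\mathbb E[zz^\top]$ has rank $d\le K-1$, with equality for a softmax with free logits.

Measuring variance in the *Fisher norm*, the natural norm for trust-region updates, means replacing $z$ by its whitened version $\varphi\in\mathbb R^d$, which satisfies $\mathbb E[\varphi\varphi^\top]=I$. Statements about $z$ also apply to $\varphi$. When $d=K-1$,

$$\varphi(a)\cdot\varphi(a')=\mathbf 1[a=a']/\pi(a)-1,\tag{2}$$

whatever the network. At the uniform policy, this norm is a multiple of the surrogate norm of [6].

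In a *random game*, the entries $Q(\mathbf a)$ are independent with mean $0$ and variance $1$. Baselines are chosen after $Q$ is drawn, and $\overline{\mathrm{Var}}$ denotes the average of $\mathrm{Var}$ over $Q$. We put

$$\eta_n=\mathbb E_Q|\bar g|^2=\sum_{\mathbf a}\boldsymbol\pi(\mathbf a)^2|S(\mathbf a)|^2 ,$$

where $\boldsymbol\pi$ is the joint policy. For a shared policy, $\eta_n\le nt\,\pi_{\max}^n$ is exponentially small.

### 2.3 Existing Baselines

COMA and OB both have the form

$$b_i(\mathbf a^{-i})=\sum_a x_i(a)\,Q(\mathbf a^{-i},a)\tag{3}$$

for a probability vector $x_i$. COMA takes $x_i=\pi^i$, and OB takes $x_i^{\rm OB}(a)=\pi^i(a)|z_i(a)|^2/t_i$. The surrogate OB of [6] has this form too.

## 3 Analysis and Improvement of Shared-Parameter Gradient Estimates

### 3.1 Analysis of COMA and OB

With separate parameters, OB cannot be worse than having no baseline. Our first result shows that sharing changes this.

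**Theorem 1.** *In a random game with a shared policy, $\overline{\mathrm{Var}}(0)=nt-\eta_n$. The baseline (3) with $x_i=x$ satisfies*

$$\overline{\mathrm{Var}}(b)=n(n-1)\big|\mathbb E[x(a)z(a)]\big|^2+n\,\mathbb E\big[|z(a)|^2(1-2x(a)+\|x\|^2)\big]-\eta_n .$$

*The second term is positive. If $d=K-1$, the first coefficient vanishes only when $x$ is uniform.*

The proof is in Appendix B.1. In the Fisher norm with $d=K-1$, Equation (2) gives $x^{\rm OB}(a)=(1-\pi(a))/d$. Both COMA and OB therefore have variance $\Theta(n^2)$ at every non-uniform policy. The reason is that all $n$ baselines contain the same entry $Q(\mathbf a)$, and its contributions add up in a common direction.

### 3.2 The Optimal Local Baseline

Call a baseline *local* if each $b_i(\mathbf a^{-i})$ depends on the critic only through the $K$ values $Q(\mathbf a^{-i},\cdot)$, possibly nonlinearly. These are the values that COMA reads. Define

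$$\omega_i=\frac{\pi^i(a^i)}{t_i\,(1-x_i^{\rm OB}(a^i))},\qquad H=I+\sum_j\omega_jz_jz_j^\top,\qquad w_i(\mathbf a)=\omega_i\,z_i^\top H^{-1}S .$$

**Theorem 2 (Optimal local baseline).** *In a random game, for any policies and any network, $\overline{\mathrm{Var}}$ is minimised over local baselines by*

$$b_i^{\rm loc}(\mathbf a^{-i})=\sum_a w_i(\mathbf a^{-i},a)\,Q(\mathbf a^{-i},a),$$

*and $\overline{\mathrm{Var}}(b^{\rm loc})=\mathbb E[S^\top H^{-1}S]-\eta_n$. If the scores of different agents are orthogonal, $b^{\rm loc}$ is OB. For a fixed shared policy, the variance is $\Theta(1)$ as $n\to\infty$, and for every $n$,*

$$\overline{\mathrm{Var}}(b^{\rm loc})\le 2t\sum_a\frac1{\pi(a)} .$$

The proof is in Appendix B.2. Letting the weights in (3) depend on the teammates' actions thus lowers the variance from order $n^2$ to order $1$, with no further critic calls.

### 3.3 The Jointly Optimal Baseline

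We now allow all baselines. In this subsection and the next, the policy is shared and variance is measured in the Fisher norm.

For a function $G(\mathbf a)\in\mathbb R^d$, put $\|G\|^2=\mathbb E|G|^2$ and $C_iG=\mathbb E_{a^i}[\varphi(a^i)\cdot G]$. The adjoint is $C_i^*b_i=b_i\varphi(a^i)$, so that $g(b)=QS-\sum_iC_i^*b_i$. The functions orthogonal to every baseline term form the space

$$\mathcal K_n=\bigcap_i\ker C_i ,$$

which we call the *irreducible space*. Let $P$ be the orthogonal projection onto it. Since the mean of $g(b)$ is fixed, $b$ is jointly optimal exactly when $g(b)=P(QS)$, and

$$\mathrm{Var}^*=\|P(QS)\|^2-|\bar g|^2 .\tag{4}$$

This is a coupled linear system in $nK^{n-1}$ unknowns, but it can be solved without inverting a matrix.

**Theorem 3 (Jointly optimal baseline).** *Take any critic and any baseline $b^{(0)}$, and let all agents update simultaneously by*

$$b_i^{(m)}=b_i^{(m-1)}+\frac1m\,\mathbb E_{a^i}\big[\varphi(a^i)\cdot g(b^{(m-1)})\big].$$

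*Then $b^{(n+d-1)}$ is exactly jointly optimal.*

The proof is in Appendix C.1. It rests on the fact that $\sum_iC_i^*C_i$ has integer eigenvalues. Block by block, this operator is the port-based teleportation operator of quantum information, whose spectrum is due to Studziński et al. [12]. Its link with Jucys–Murphy elements, which we use, is also known [7].

### 3.4 Excess Variance of OB *vs.* the Joint Optimum

To see how much variance remains, we first measure the irreducible space. Put

$$\mu_n(p)=\mathbb E\big(d-\mathrm{Bin}(n,p)\big)_+,\qquad \mu_n=\mu_n(1/K).$$

**Lemma 1.** *We have $\dim\mathcal K_n=K^n\mu_n$.*

The proof is in Appendix C.2. It uses the ideal generated by the entries of a generic matrix–vector product, whose bases have been studied in [1, 10].

The space of all functions $G$ has dimension $dK^n$. The baselines of a large team can therefore cancel all but an exponentially small fraction of its directions. The variance behaves in the same way.

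**Theorem 4 (Exponential decay).** *In a random game with any shared policy,*

$$\overline{\mathrm{Var}}{}^*\le\frac{n^2}{\pi_{\min}^2}\,\mu_n(\pi_{\min})=O\big(n^{d+1}(1-\pi_{\min})^n\big),$$

*where the implied constant depends on the policy. In the Euclidean norm, the bound holds after multiplication by $\lambda_{\max}(F)$.*

The proof is in Appendix C.3. For $K=2$, the space $\mathcal K_n$ consists of the constants, so $\mathrm{Var}^*=0$ in every game. This binary case also follows from the decomposition in [15]. For more actions, our main result gives the exact answer at the uniform policy.

**Theorem 5 (Exact optimal variance).** *Let $\pi$ be uniform, $d=K-1\ge2$ and $n\ge2$. For $X\sim\mathrm{Bin}(n-2,1/K)$, put $\alpha=\Pr(X<d)$ and $\beta=\Pr(X=d-1)$. In a random game,*

$$\overline{\mathrm{Var}}{}^*=n\Big(\frac{d\mu_n}{K}+\frac{\mu_{n-1}}{K^2}\Big)+n(n-1)\frac{d\mu_{n-2}+2d\alpha-(K+1)\beta}{K^3(K+1)}-\frac{nd}{K^n}.$$

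*Consequently, for all $n\ge2$,*

$$\left|\frac{\overline{\mathrm{Var}}{}^*}{\overline{\mathrm{Var}}(\mathrm{OB})}-\Big(1-\frac{n}{K(K-1)}\Big)_+\right|\le\frac{3}{2\sqrt{K-1}} .$$

*Proof sketch.* (Appendix C.4 has the full proof.) Averaging (4) over the game gives the trace of $P$ against multiplication by $SS^\top$. Each term of $SS^\top$ involves at most two agents, so only the one-agent and two-agent partial traces of $P$ matter. A unitary symmetry determines them up to three dimensions, which we count as in Lemma 1. ∎

For large $K$, the optimal variance is thus close to $nK(1-n/K^2)_+$. It first grows linearly with the team, peaks near $K^2/2$ agents, and becomes a vanishing fraction of OB's variance from $K^2$ agents onwards.

### 3.5 Structured Games and General Networks

By (4), $\mathrm{Var}^*$ is a quadratic form in $Q$. Adding a random game to a fixed critic therefore raises its expected optimal variance by exactly $\overline{\mathrm{Var}}{}^*$. A large team thus filters out the unstructured part of a critic. The structured part can survive.

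**Proposition 1.** *Let the policy be shared with $d\ge2$, and use the Fisher norm. For all large $n$, some critic with $|Q|\le1$, symmetric in the agents, has $\mathrm{Var}^*\ge0.4\,n$.*

The proof is in Appendix D.1. This order is the worst possible, because $|Q|\le1$ implies $\mathrm{Var}(0)\le nd$.

Symmetric games can be solved in one step, in the Euclidean norm as well. For any network, define

$$\partial_jf=\mathbb E_{a^j}[fz_j],\qquad \Lambda_if=t_if+\sum_{j\ne i}z_j\cdot\partial_jf .$$

The operator $\Lambda_i$ is positive definite on functions of $\mathbf a^{-i}$.

**Theorem 6.** *For any policies, network, critic and baseline $b$, put $r_i=\mathbb E_{a^i}[z_i\cdot g(b)]$ and $b_i'=b_i+\Lambda_i^{-1}r_i$. Then*

$$\mathrm{Var}(b')\le\mathrm{Var}(b)-\sum_i\mathbb E[r_i\,\Lambda_i^{-1}r_i],$$

*which is a strict improvement unless $b$ is jointly optimal. If the policy is shared, $Q$ is symmetric, and $b$ is zero, COMA or OB, then $b'$ is jointly optimal.*

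The proof is in Appendix D.2. It uses a discrete analogue of the variance formula for Skorokhod integrals [9].

## 4 Numerical Toy Example

Take a random game with $K=3$, $d=2$, the uniform policy and the Fisher norm. COMA and OB coincide here, and their quadratic term vanishes. Theorem 5 reduces to

$$\overline{\mathrm{Var}}{}^*=\frac{n(n^2+25n+70)}{48}\Big(\frac23\Big)^n-\frac{2n}{3^n}.$$

The table evaluates the formulas of Theorems 1, 2 and 5.

| Baseline | $n=1$ | $n=2$ | $n=4$ | $n=8$ | Large $n$ |
|---|---|---|---|---|---|
| None | 1.33 | 3.56 | 7.90 | 16.00 | $\sim 2n$ |
| COMA, OB | 0.67 | 2.22 | 5.23 | 10.66 | $\sim 4n/3$ |
| Optimal local | 0.67 | 1.96 | 3.79 | 5.43 | $\Theta(1)$ |
| Jointly optimal | 0.67 | 1.85 | 2.96 | 2.17 | $\sim n^3(2/3)^n/48$ |

With $32$ agents, OB has variance $42.7$ and the joint optimum has variance $0.003$.

## 5 Conclusion

Under a shared policy, the choice of baseline decides whether the variance in a random game is quadratic, linear, bounded or exponentially small in the number of agents. The noise from teammates, which an agent's own baseline cannot affect, can be removed almost entirely by the baselines of the team.

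These results concern action noise at one state with an exact critic. The joint optimum may read the whole critic, so Theorems 4 and 5 describe the limit of baselines and do not give an efficient algorithm. They also do not bound the signal-to-noise ratio, since the gradient of a random game is itself exponentially small. For agents with different observations, the optimality statement of Theorem 2 and the improvement in Theorem 6 still apply, but the exact joint optimum remains open.

## A Preliminary Remarks

**Remark 1.** A score has mean zero and is not identically zero, so it is nonzero at two or more actions. In particular, $x_i^{\rm OB}(a)<1$ and $\omega_i$ is well defined.

**Remark 2.** For a shared policy, the functions $G$ form the space $\mathbb R^d\otimes L^2(\pi)^{\otimes n}$. Let $V\subset L^2(\pi)$ be the span of the orthonormal functions $\varphi^1,\dots,\varphi^d$. For a set $U$ of agents, *block $U$* is the subspace in which the factors in $U$ lie in $V$ and the others lie in $V^\perp$.

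The operator $A_i=C_i^*C_i$ vanishes when factor $i$ lies in $V^\perp$. On $\mathbb R^d\otimes V$ it equals $\sum_{c,c'}E_{cc'}\otimes E_{cc'}$, where the $E_{cc'}$ are matrix units. Hence $A=\sum_iA_i$ preserves every block. So does $P$, which is the projection onto $\ker A$.

## B Proofs of the Results about Local Baselines

### B.1 Proof of Theorem 1

For fixed $\mathbf a$, the estimator is linear in the entries of $Q$. Thus $\mathbb E_Q|g|^2$ is the sum of the squared norms of their coefficients. For $b=0$ this is $|S|^2$, which has mean $nt$.

For (3), the coefficient of $Q(\mathbf a)$ is $\sum_i(1-x(a^i))z(a^i)$. Its mean square is

$$n\,\mathbb E[(1-x)^2|z|^2]+n(n-1)\,|\mathbb E[xz]|^2 .$$

For $a\ne a^i$, the coefficient of $Q(\mathbf a^{-i},a)$ is $-x(a)z(a^i)$. These entries are distinct, and together they contribute $n\,\mathbb E[|z|^2(\|x\|^2-x^2)]$. Adding the two contributions and subtracting $\eta_n$ gives the formula.

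The factor $1-2x(a)+\|x\|^2=\|e_a-x\|^2$ vanishes for at most one action, so the second term is positive by Remark 1. If $d=K-1$, the coordinates of $z$ span all mean-zero functions, so $\mathbb E[xz]=0$ forces $x$ to be constant. ∎

### B.2 Proof of Theorem 2

**Reduction to linear baselines.** Regard each $b_i(\mathbf a^{-i})$ as a square-integrable function of the random critic, and project it onto the linear span of the entries of $Q$. By independence, the projection involves only $Q(\mathbf a^{-i},\cdot)$. This operation replaces $g(b)(\mathbf a)$ by its projection and leaves $\bar g$ unchanged, so it does not increase $\overline{\mathrm{Var}}$. We may therefore assume that $b_i=\sum_aw_i(\mathbf a^{-i},a)Q(\mathbf a^{-i},a)$ for some weights $w_i$.

**Optimal weights.** The entry $Q(\mathbf a)$ appears in the estimator at $\mathbf a$ with coefficient $S-\sum_iw_i(\mathbf a)z_i$. For $a\ne a^i$, it appears at $(\mathbf a^{-i},a)$ with coefficient $-w_i(\mathbf a)z_i(a)$. Since $\sum_{a\ne a^i}\pi^i(a)|z_i(a)|^2=\pi^i(a^i)/\omega_i$, we get

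$$\overline{\mathrm{Var}}(b)+\eta_n=\mathbb E\Big[\Big|S-\sum_iw_iz_i\Big|^2+\sum_i\frac{w_i^2}{\omega_i}\Big].$$

This is a separate convex problem for each $\mathbf a$. Writing $u=S-\sum_iw_iz_i$, the minimiser satisfies $w_i=\omega_iz_i\cdot u$. Hence $Hu=S$, and the minimum is $u^\top Hu=S^\top H^{-1}S$.

With orthogonal scores, $Hz_i=(1+\omega_i|z_i|^2)z_i$, so $w_i=\omega_i|z_i|^2/(1+\omega_i|z_i|^2)=x_i^{\rm OB}(a^i)$.

**Shared policy.** Let $N_a$ be the number of agents playing $a$. Since $I\succeq F/t$, $\omega_i\ge\pi(a^i)/t$ and $\mathbb Ez=0$,

$$H\succeq\sum_a\frac{\pi(a)(N_a+1)}t\,z(a)z(a)^\top,\qquad S=\sum_a(N_a-n\pi(a))z(a).$$

We use $S^\top H^{-1}S=\max_v(2v\cdot S-v^\top Hv)$ and maximise over each number $v\cdot z(a)$ separately. This gives

$$S^\top H^{-1}S\le\sum_a\frac t{\pi(a)}\cdot\frac{(N_a-n\pi(a))^2}{N_a+1}.$$

It remains to show that $\mathbb E[(N-np)^2/(N+1)]\le2$ for $N\sim\mathrm{Bin}(n,p)$. If $(n+1)p<1$, the expectation is at most $np<1$. Otherwise, take $N'\sim\mathrm{Bin}(n+1,p)$. The identity $\Pr(N=k)/(k+1)=\Pr(N'=k+1)/((n+1)p)$ bounds the expectation by

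$$\frac{\mathbb E(N'-1-np)^2}{(n+1)p}=1-p+\frac{(1-p)^2}{(n+1)p}\le2 .$$

Finally, $H\preceq(1+Cn)I$ for a constant $C$ depending on the policy. Thus $\mathbb E[S^\top H^{-1}S]\ge nt/(1+Cn)$, which gives the lower bound of order $1$. ∎

## C Proofs of the Results about Jointly Optimal Baselines

### C.1 Proof of Theorem 3

The recursion reads $g(b^{(m)})=(I-A/m)\,g(b^{(m-1)})$. The operator $A$ is positive semidefinite. If its eigenvalues lie in $\{0,1,\dots,n+d-1\}$, then $\prod_{m=1}^{n+d-1}(I-A/m)=P$, and the theorem follows from $Pg(b^{(0)})=P(QS)$.

Fix a block $U$ with $|U|=k\ge1$, and discard the factors outside $U$. The nonzero eigenvalues of $A$ there are those of the block matrix $(C_iC_j^*)_{i,j\in U}$. This matrix acts on the span of the words of length $k$ that have one hole and $k-1$ letters from $\{1,\dots,d\}$.

We have $C_iC_i^*=dI$. For $i\ne j$, the operator $C_iC_j^*$ exchanges the hole at position $j$ with the letter at position $i$. The block matrix is therefore $dI+L$, where $L$ sums the exchanges of the hole with every other position.

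Let $J=\sum_{j<k}(j\;k)$ be the Jucys–Murphy element of the symmetric group $\mathfrak S_k$. Its eigenvalues in the regular representation are integers of absolute value at most $k-1$ [5, 8]. The map $\sigma\otimes w\mapsto\sigma\cdot(w,\text{hole})$ sends $\mathbb R[\mathfrak S_k]\otimes(\mathbb R^d)^{\otimes(k-1)}$ onto our space, and it turns right multiplication by $J$ into $L$. Every eigenvalue of $dI+L$ is thus an integer at most $d+k-1$. ∎

### C.2 Proof of Lemma 1

Extend $h_c=\varphi^c$, for $c\le d$, to an orthonormal basis $h_1,\dots,h_K$ of $L^2(\pi)$. Identify $e_c\otimes h_{w_1}\otimes\dots\otimes h_{w_n}$ with the monomial $v_c\,y_{1,w_1}\cdots y_{n,w_n}$. Let $\mathcal I$ be the ideal generated by the forms $\ell_i=\sum_{c\le d}v_cy_{i,c}$. Then $\mathcal K_n^\perp$ is the part of $\mathcal I$ that is linear in $v$ and in each row $y_i$.

**Upper bound.** Order monomials lexicographically, with $v_1>\dots>v_d>y_{1,1}>\dots>y_{1,K}>y_{2,1}>\cdots$. For $c\le d$ and $i_1<\dots<i_c$, consider the determinant with rows $(y_{i,1},\dots,y_{i,c-1},\ell_i)$ for $i=i_1,\dots,i_c$. Expanding along the last column shows that it lies in $\mathcal I$. By linearity in that column, it equals

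$$\sum_{c'=c}^d v_{c'}\det(y_{i,1},\dots,y_{i,c-1},y_{i,c'})_{i=i_1,\dots,i_c}.\tag{5}$$

Its leading monomial is $v_c\,y_{i_1,1}\cdots y_{i_c,c}$.

Call a monomial *standard* if none of these leading monomials divides it. Every other monomial leads an element of $\mathcal I$. In each multidegree, the codimension of $\mathcal I$ is therefore at most the number of standard monomials.

A monomial $v_c\prod_iy_{i,w_i}$ is standard exactly when the word $w$ avoids the subsequence $1,2,\dots,c$. When a uniform word is scanned greedily, each position supplies the awaited letter with probability $1/K$. There are thus $K^n\Pr(\mathrm{Bin}(n,1/K)<c)$ such words. Summing over $c\le d$ gives

$$\dim\mathcal K_n\le D_n:=K^n\mu_n .$$

**Lower bound.** Put $Z_n=K^n\Pr(\mathrm{Bin}(n,1/K)<d)$. Then $D_0=d$ and $D_{n+1}=KD_n-Z_n$.

For $c=d$, the polynomial (5) is $v_d\Delta$, where $\Delta$ is a $d\times d$ minor in the first $d$ columns. By symmetry among these columns, $v_c\Delta\in\mathcal I$ for every $c$. Each coordinate of each $G\in\mathcal K_n$ is therefore orthogonal to all multilinear multiples of such minors. The leading monomials of these multiples include every word containing the subsequence $1,\dots,d$. Hence all the coordinates lie in one space $\mathcal Z_n$ of dimension at most $Z_n$.

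Now $\mathcal K_{n+1}$ is the kernel of $C_{n+1}:\mathcal K_n\otimes L^2(\pi)\to\mathcal Z_n$. It follows that $\dim\mathcal K_{n+1}\ge K\dim\mathcal K_n-Z_n$, and induction gives $\dim\mathcal K_n\ge D_n$. ∎

We need two refinements of this proof.

**Remark 3.** Give $v_c$ the weight $-e_c\in\mathbb Z^K$ and $y_{i,c}$ the weight $e_c$. The forms $\ell_i$ and the polynomials (5) are homogeneous for this grading. Thus $P$ preserves each weight space, and its rank there is at most the number of standard monomials of that weight.

**Remark 4.** *Consider the elements of $\mathcal K_n$ whose first two factors lie in $V$ and which are symmetric in these factors. They form a space of dimension*

$$D^+=\tfrac{d(d+1)}2D_{n-2}-dZ_{n-2}.$$

*Proof.* This space is the kernel of $C_1:\mathrm{Sym}^2V\otimes\mathcal K_{n-2}\to V\otimes\mathcal Z_{n-2}$, which gives the lower bound.

For the upper bound, pairing with a symmetric element factors through the substitution $y_2=y_1$. It defines a functional on the polynomials that are quadratic in $y_{1,1},\dots,y_{1,d}$ and linear in each of $v,y_3,\dots,y_n$. This functional determines the element and vanishes on $\mathcal I$. It therefore suffices to count standard monomials of this multidegree.

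There are $d(d-1)/2$ quadratic monomials without $y_{1,1}$, and each has $D_{n-2}$ standard completions. For each of the $d$ monomials containing $y_{1,1}$, we need $c\ge2$ and a word avoiding $2,\dots,c$. This leaves $D_{n-2}-Z_{n-2}$ completions. The total is the stated number. ∎

### C.3 Proof of Theorem 4

Let $\mathbf 1_{\mathbf a}$ be the indicator of $\mathbf a$. Bessel's inequality gives $|\varphi(a)|^2\le1/\pi(a)$, so $|S|^2\le n^2/\pi_{\min}$. By (4) and the Cauchy–Schwarz inequality,

$$\overline{\mathrm{Var}}{}^*\le\sum_{\mathbf a}\|P(S(\mathbf a)\otimes\mathbf 1_{\mathbf a})\|^2\le\frac{n^2}{\pi_{\min}}\sum_{\mathbf a,c}\|P(e_c\otimes\mathbf 1_{\mathbf a})\|^2=\frac{n^2}{\pi_{\min}}\operatorname{tr}\big[P(I\otimes R^{\otimes n})\big].$$

Here $R$ is multiplication by $\pi(a)$ on $L^2(\pi)$. It satisfies $\operatorname{tr}R=1$ and $R\succeq\pi_{\min}I$.

Since $P$ preserves blocks, we may replace $R$ by its block-diagonal part with respect to $V\oplus V^\perp$. Rotating $\varphi$ changes no variance, so we may also assume that this part is diagonal in the basis $h$. Its entries satisfy $p_j\ge\pi_{\min}$ and $\sum_jp_j=1$.

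On a monomial $v_c\prod_iy_{i,w_i}$ of weight $\nu$, the diagonal entry of $I\otimes R^{\otimes n}$ is $\prod_ip_{w_i}=p^\nu p_c$, where $p^\nu=\prod_jp_j^{\nu_j}$. Entries within one weight space thus differ by a factor of at most $1/\pi_{\min}$. By Remark 3,

$$\operatorname{tr}\big[P(I\otimes R^{\otimes n})\big]\le\frac1{\pi_{\min}}\sum_{c=1}^d\Pr_{w\sim p^{\otimes n}}(w\text{ avoids }1,\dots,c)\le\frac{\mu_n(\pi_{\min})}{\pi_{\min}} .$$

The last step holds because the greedy scan advances with probability at least $\pi_{\min}$ at each position.

Finally, the Euclidean variance of any baseline is at most $\lambda_{\max}(F)$ times its variance in the Fisher norm. ∎

### C.4 Proof of Theorem 5

**Step 1: reduction to two agents.** Put $M_iQ=Q\varphi(a^i)$ and $M=\sum_iM_i$. The functions $K^{n/2}\mathbf 1_{\mathbf a}$ form an orthonormal basis. In terms of the Hilbert–Schmidt norm, (4) therefore gives

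$$\overline{\mathrm{Var}}{}^*=K^{-n}\|PM\|_{\rm HS}^2-ndK^{-n}.\tag{6}$$

Define the fully symmetric tensor $(T_c)_{c'c''}=\mathbb E[\varphi^c\varphi^{c'}\varphi^{c''}]$. Since $V^\perp$ consists of the constants,

$$\varphi^c\varphi^{c'}=\delta_{cc'}+\sum_{c''}(T_c)_{c'c''}\varphi^{c''}.$$

By (2), $|\varphi|^2\equiv d$. This implies $\operatorname{tr}T_c=0$. Taking mean squares in the last display and summing over $c,c'$ also gives $\tau:=\sum_c\operatorname{tr}T_c^2=d^2-d$.

Split $M_i=M_i^++M_i^-+M_i^0$ according to its action on factor $i$:

$$M_i^+:1\mapsto\sum_ce_c\otimes\varphi^c,\qquad M_i^-:\varphi^c\mapsto e_c\otimes1,\qquad M_i^0:f\mapsto\sum_ce_c\otimes T_cf\quad(f\in V).$$

The range of $M_i^+$ lies in that of $C_i^*$, so $PM_i^+=0$. The operator $PM_i^-$ maps block $U\ni i$ to block $U\setminus\{i\}$ and kills the other blocks, whereas each $PM_j^0$ preserves blocks. Hence $PM_1^-,\dots,PM_n^-$ and $\sum_jPM_j^0$ are mutually orthogonal. Moreover, $M_i^-(M_i^-)^*$ projects onto the functions that do not depend on $a^i$, so $\|PM_i^-\|_{\rm HS}^2=D_{n-1}$.

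For $k=1,2$, restrict $P$ to the subspace whose first $k$ factors lie in $V$, and take the partial trace over the other agents. Call the result $\rho_k$; it acts on $\mathbb R^d\otimes V^{\otimes k}$. By symmetry among the agents,

$$\|PM\|_{\rm HS}^2=nD_{n-1}+n\operatorname{tr}(\rho_1Y_1)+n(n-1)\operatorname{tr}(\rho_2Y_2),\tag{7}$$

where $Y_1=\sum_{c,c'}E_{cc'}\otimes T_cT_{c'}$ and $Y_2=\sum_{c,c'}E_{cc'}\otimes T_c\otimes T_{c'}$.

**Step 2: symmetry.** After complexifying, let a unitary matrix $W$ act as $\overline W$ on the gradient factor, as $W$ on each copy of $V$, and trivially on constants. Every $A_i$ commutes with this action, so $\rho_k$ commutes with $\overline W\otimes W^{\otimes k}$.

By Schur–Weyl duality [3], the operators commuting with all $W^{\otimes(k+1)}$ are spanned by the permutations of the factors. Transposing the first factor shows that

$$\rho_1\in\operatorname{span}\{I,A_1\},\qquad\rho_2\in\operatorname{span}\{I,\sigma,A_1,A_2,A_1\sigma,\sigma A_1\},$$

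where $\sigma$ exchanges the two agents.

Let $P_k$ be the projection onto $\bigcap_{i\le k}\ker A_i$ in $\mathbb R^d\otimes V^{\otimes k}$, and put $\Pi_\pm=(I\pm\sigma)/2$. We have $\rho_k=P_k\rho_kP_k$, and $P_2$ commutes with $\sigma$. Thus $\rho_1$ is a multiple of $P_1$, and $\rho_2$ is a combination of $P_2\Pi_+$ and $P_2\Pi_-$.

**Step 3: one agent.** Here $P_1=I-A_1/d$ has trace $d^2-1$, and $\operatorname{tr}\rho_1=D_n-D_{n-1}$. Also $\operatorname{tr}Y_1=\tau$, while $\operatorname{tr}(A_1Y_1)=0$ because $T$ is traceless. Therefore

$$\operatorname{tr}(\rho_1Y_1)=\frac dK(D_n-D_{n-1}).\tag{8}$$

**Step 4: two agents.** Multiplying matrix units gives $A_i^2=dA_i$ and

$$A_1A_2=A_1\sigma=\sum E_{cc''}\otimes E_{cc'}\otimes E_{c'c''},\qquad A_2A_1=A_2\sigma=\sum E_{cc''}\otimes E_{c'c''}\otimes E_{cc'} .$$

Hence $(A_1+A_2)^2=(A_1+A_2)(d+\sigma)$, which yields

$$P_2\Pi_\pm=\Pi_\pm-\frac{(A_1+A_2)\Pi_\pm}{d\pm1}.$$

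We have $\operatorname{tr}A_i=d^2$ and $\operatorname{tr}(A_i\sigma)=d$. The trace of $Y_2$ against $\sigma$, and against $A_1\sigma$, equals $\tau$. Its traces against $I$, $A_1$, $A_2$ and $A_2\sigma$ vanish, because each contains a trace of some $T_c$. It follows that

$$\operatorname{tr}(P_2\Pi_\pm)=\frac{d(d\mp1)(d\pm2)}2,\qquad\operatorname{tr}(P_2\Pi_\pm Y_2)=\pm\frac\tau2\Big(1-\frac1{d\pm1}\Big).$$

Writing $D^\pm=\operatorname{tr}(\rho_2\Pi_\pm)$ and taking ratios, we obtain

$$\operatorname{tr}(\rho_2Y_2)=\frac{d\,D^+}{K(K+1)}-\frac{D^-}K .$$

This also holds for $d=2$, where $P_2\Pi_-=0$ and $D^-=0$.

Remark 4 gives $D^+=K^{n-2}\big(\tfrac{d(d+1)}2\mu_{n-2}-d\alpha\big)$. We next apply inclusion–exclusion over which of the first two factors are constant. Together with $D_{m+1}=KD_m-Z_m$ and $Z_{n-1}=KZ_{n-2}-K^{n-2}\beta$, it gives

$$D^++D^-=D_n-2D_{n-1}+D_{n-2}=K^{n-2}(d^2\mu_{n-2}-2d\alpha+\beta).$$

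Consequently,

$$\operatorname{tr}(\rho_2Y_2)=K^{n-2}\,\frac{d\mu_{n-2}+2d\alpha-(K+1)\beta}{K(K+1)}.\tag{9}$$

Substituting (7), (8) and (9) into (6) proves the exact formula.

**Step 5: the threshold.** Theorem 1 gives $\overline{\mathrm{Var}}(\mathrm{OB})=nd^2/K-\eta_n$, with $\eta_n=ndK^{-n}$. Let $q\in[0,1]$ be the ratio in the theorem, and put $q'=(\overline{\mathrm{Var}}{}^*+\eta_n)/(nd^2/K)$. Then

$$0\le q'-q=(1-q)K^{1-n}/d\le1/d .$$

The exact formula gives

$$q'-\frac{\mu_n}d=\frac{\mu_{n-1}}{Kd^2}+(n-1)\frac{d\mu_{n-2}+2d\alpha-(K+1)\beta}{d^2K^2(K+1)} .$$

Since $\beta\le\alpha\le\mu_{n-2}\le d\alpha$, the last numerator lies between $0$ and $d(K+1)\alpha$. Furthermore,

$$(n-1)\alpha\le\sum_{m\ge0}\Pr(\mathrm{Bin}(m,1/K)<d)=dK,$$

because the summands decrease and their sum is the expected waiting time for $d$ successes. Thus $0\le q'-\mu_n/d\le\frac1{Kd}+\frac1K=\frac1d$, and so $|q-\mu_n/d|\le1/d$.

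Finally, consider $\mu_n-(d-n/K)_+$. For $n\le Kd$ it equals $\mathbb E(\mathrm{Bin}(n,1/K)-d)_+$, which increases with $n$. For $n\ge Kd$ it equals $\mu_n$, which decreases. It is therefore nonnegative and at most

$$\tfrac12\,\mathbb E|\mathrm{Bin}(Kd,1/K)-d|\le\tfrac12\sqrt d .$$

The total error is at most $\frac1d+\frac1{2\sqrt d}\le\frac3{2\sqrt d}$. ∎

## D Proofs of the Results about Structured Games

### D.1 Proof of Proposition 1

Let $S_1,S_2$ be the first two coordinates of $S=\sum_i\varphi(a^i)$. Take $Q=\operatorname{sign}(S_1S_2)$ and $G=e_1S_2/\sqrt n$. The function $G$ has mean zero and norm one. It lies in $\mathcal K_n$, because $\mathbb E\varphi^1=\mathbb E[\varphi^1\varphi^2]=0$. For every baseline, the Cauchy–Schwarz inequality gives

$$\mathrm{Var}(b)\ge\langle g(b)-\bar g,G\rangle^2=\langle QS,G\rangle^2=n\big(\mathbb E|S_1S_2|/n\big)^2 .$$

The variables $S_1S_2/n$ have bounded second moments. By the central limit theorem, $\mathbb E|S_1S_2|/n$ therefore tends to $(\mathbb E|\xi|)^2$ for a standard normal $\xi$. The claim follows from $(\mathbb E|\xi|)^4>0.405$. ∎

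### D.2 Proof of Theorem 6

Let each $f_i$ be a function of $\mathbf a^{-i}$. For $i\ne j$, condition on all actions except $a^i$ and $a^j$. Then $f_iz_j$ depends only on $a^j$, and $f_jz_i$ depends only on $a^i$. Hence

$$\mathbb E\Big|\sum_if_iz_i\Big|^2=\sum_it_i\mathbb Ef_i^2+\sum_{i\ne j}\mathbb E[\partial_jf_i\cdot\partial_if_j]\le\sum_it_i\mathbb Ef_i^2+\sum_{i\ne j}\mathbb E|\partial_jf_i|^2=\sum_i\mathbb E[f_i\Lambda_if_i].$$

It follows that

$$\mathrm{Var}(b+f)\le\mathrm{Var}(b)-2\sum_i\mathbb E[f_ir_i]+\sum_i\mathbb E[f_i\Lambda_if_i].$$

Choosing $f_i=\Lambda_i^{-1}r_i$ gives the stated inequality. The improvement is strict unless every $r_i$ vanishes, which is the condition for joint optimality.

In the symmetric case, every $r_i$ is the same symmetric function of $\mathbf a^{-i}$. The same is then true of the $f_i$, since $\Lambda_i$ commutes with permutations of the teammates. Thus $\partial_if_j=\partial_jf_i$, and

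$$\mathbb E_{a^i}\Big[z_i\cdot\sum_jf_jz_j\Big]=t_if_i+\sum_{j\ne i}z_j\cdot\partial_if_j=\Lambda_if_i=r_i .$$

Therefore $\mathbb E_{a^i}[z_i\cdot g(b')]=0$ for every $i$, and $b'$ is jointly optimal. ∎
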